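\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\ent}{\mathbf{H}}
\newcommand{\KL}[2]{\mathrm{D_{KL}}\bigl(#1\,\big\|\,#2\bigr)}
\newcommand{\IR}{\mathrm{I}}
\newcommand{\IU}{\overline{\mathrm{I}}}
\newcommand{\IL}{\underline{\mathrm{I}}}
\newcommand{\hW}{\hat W}
\newcommand{\hP}{\hat P}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vs}{\bm{s}}
\newcommand{\cN}{\mathcal{N}}
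\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{The Number of Classical States Needed to Bound the Information Rate
of Quantum Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical communication over a quantum channel with a
$d$-dimensional memory, used with separable inputs and local measurements.
We ask how many states a classical finite-state auxiliary channel needs in
order to bound the information rate to within $\eps$ bits per channel use.
For binary alphabets, uniform i.i.d.\ inputs, all sufficiently large $d$ and
all sufficiently small $\eps$, we determine the logarithm of the worst-case
number of states up to a factor $O(\log(1/\eps))$. Up to this factor, it
equals $\min\{\eps^{-1}\log d,\,d\}$. At $\eps=1/d$ the number of states is
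$2^{\Theta(d)}$. For $d\ge\eps^{-12}$ we construct an explicit indecomposable
additive-noise channel with information rate $\Theta(\eps)$, for which a
classical auxiliary channel needs $d^{\,\Omega(1/(\eps\log(1/\eps)))}$ states
before its lower bound reaches any fixed fraction of that rate. The same
trade-off holds for approximating binary hidden quantum Markov sources by
arbitrary hidden Markov models in Kullback--Leibler divergence rate. The
converse results concern the auxiliary-channel bounds, not the mismatch
capacity.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{e} study how well a quantum memory in a communication channel
can be modeled by a classical one. Suppose that a quantum channel with a
$d$-dimensional memory system is used with a fixed input ensemble, and that
each output is measured separately. The result is a channel with classical
inputs, classical outputs, and a hidden quantum state. Cao and
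Vontobel~\cite{CV} call it a classical-input classical-output quantum-state
channel (CC-QSC). Its classical counterpart is the finite-state-machine
channel (FSMC)~\cite{Gallager}.

A standard way to bound the information rate of a channel $W$ with memory is
to choose an \emph{auxiliary channel} $\hW$ and to evaluate its likelihoods on
the input and output sequences of $W$~\cite{Arnold,Sadeghi}. This gives an
upper and a lower bound, whose difference is the Kullback--Leibler (KL)
divergence rate between $W$ and $\hW$. The paper~\cite{CV} proposed to use
CC-QSCs as auxiliary channels, and compared one- and two-qubit auxiliary
channels numerically with small FSMCs. It did not determine how much can be
gained in this way. Since the sum-product messages of a CC-QSC have only $d^2$
real components, one might expect an FSMC with about $d^2$ states to perform
similarly.

In this paper we show that this is not so, and we find the worst-case cost of
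a classical model. Let $N^*(d,\eps)$ be the least number of states that
suffices to bring the two bounds within $\eps$ of each other, for every
indecomposable binary CC-QSC with memory dimension at most $d$ and uniform
i.i.d.\ inputs. We prove that, for all sufficiently large $d$ and all
sufficiently small $\eps$,
\begin{equation}\label{eq:main}
c\cdot\min\Bigl\{\frac{\log d}{\eps\log(1/\eps)},\ d\Bigr\}
\ \le\ \log N^*(d,\eps)\ \le\
C\cdot\min\Bigl\{\frac{\log d}{\eps},\
d\log\Bigl(2+\frac{1}{\eps d}\Bigr)\Bigr\},
\end{equation}
where $c,C>0$ are absolute constants. The two sides differ by a factor
$O(\log(1/\eps))$. In particular:
\begin{itemize}
\item Up to this factor, one qubit of memory costs $1/\eps$ classical bits in
  the worst case, until the total reaches the cost of storing a state vector.
\item At accuracy $\eps=1/d$, a memory of $q$ qubits costs $\Theta(2^q)$
  classical bits in the worst case.
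\item For $d\ge\eps^{-12}$, the lower bound in~\eqref{eq:main} comes from a
  binary additive-noise channel on which smaller FSMCs miss almost the
  \emph{entire} information rate.
\end{itemize}
The lower bound applies to all FSMCs, including those with random state
transitions and time-varying laws.

The upper bound in~\eqref{eq:main} is the easy direction. Its first term
adapts the short-memory predictors of Sharan, Kakade, Liang, and
Valiant~\cite{Sharan}, who showed that a window of $O(\eps^{-1}\log d)$
symbols suffices for a $d$-state hidden Markov model (HMM). Its second term is
a net argument. For a classical channel such windows can be avoided, since the
channel itself is a $d$-state model. Our main contribution is the converse:
for a quantum memory, no classical model does much better.

The converse is inspired by communication complexity, where exponential
separations between quantum and classical messages are known for single tasks
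\cite{Ambainis,Gavinsky,Montanaro}. The closest of these results is
Montanaro's lower bound for distributed Fourier sampling~\cite{Montanaro}, and
both of our constructions use the distribution underlying that task. We also
borrow the use of the hypercontractive inequality from~\cite{Gavinsky}, and
phase states with limited independence from~\cite{Brakerski}.
Lemma~\ref{lem:gap} is in the spirit of the lower bounds for the gap-Hamming
problem~\cite{CR,Vidick,Sherstov}. A separation for a single task does not by
itself give~\eqref{eq:main}, because the loss is divided by the number of
symbols that the task occupies. We need the classical cost to be proportional
to this number of symbols, and the loss to grow in proportion to the number of
quantum registers. Moreover, the quantum states have to be prepared one symbol
at a time, whereas the classical state may depend on symbols that have not yet
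been emitted.

Our work is also related to the study of quantum models of stochastic
processes. Memory advantages over \emph{unifilar} classical models, whose
state is determined by the observed past, appear in~\cite{Gu,Garner,Yang}.
Separations from general HMMs are known for exact representation
\cite{Glasser,Fanizza}. Gao \emph{et al.}~\cite{Gao} proved a lower bound of
$d^{\,\Omega(\log d)}$ states for classical models that must reproduce the
support of a distribution. These results do not describe the number of states
of a general HMM at a given loss per symbol, and we know of no earlier lower
bound of the form~\eqref{eq:main}.

Two limitations should be noted. First, we do not close the logarithmic gap
in~\eqref{eq:main} in general. Second, the auxiliary-channel lower bound is
achievable by mismatched decoding~\cite{Ganti}, but a mismatched decoder may
achieve more. Our converse is about the bounds of~\cite{Arnold,Sadeghi,CV},
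and it does not bound the mismatch capacity.

The paper proceeds as follows. Section~\ref{sec:review} reviews the channel
models and the bounds. Section~\ref{sec:upper} constructs classical auxiliary
channels. Section~\ref{sec:sources} reduces the converse to a question about
sources. Sections~\ref{sec:poly} and~\ref{sec:rot} present the two sources
that answer it. Section~\ref{sec:tradeoff} derives~\eqref{eq:main} and gives
examples. Section~\ref{sec:conclusion} contains concluding remarks.

\subsection{Further references}
Background on quantum channels with memory can be found
in~\cite{KW,Caruso}, and on hidden quantum Markov models in~\cite{Monras}.
Approximation by HMMs in divergence rate is discussed in~\cite{Finesso}. We
freely use the chain rule, the data processing inequality, Pinsker's
inequality, and the continuity of entropy~\cite{CT}. The only other
substantial tool is Bonami's inequality~\cite[Theorem~9.21]{ODonnell}: if $h$
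is a real polynomial of degree at most two in independent uniform signs, then
\begin{equation}\label{eq:bonami}
\|h\|_t\le(t-1)\,\|h\|_2\qquad\text{for all }t\ge2 .
\end{equation}

\subsection{Notations}
\begin{itemize}
\item Logarithms are to base $2$. Sequences are written
  $\vx_1^n=(x_1,\ldots,x_n)$, and random variables are set in sans-serif
  letters. The Shannon entropy is denoted by $\ent$.
\item The uniform pmf on a finite set is denoted by $U$, and expectation with
  respect to it by $\E_U$. For a function $f$ we put
  $\|f\|_t\defeq(\E_U|f|^t)^{1/t}$. The Euclidean length of a vector $v$ is
  $|v|$.
\item For Hermitian operators, $A\le B$ means that $B-A$ is positive
  semi-definite.
\end{itemize}
We will use the following consequence of Jensen's inequality. For every pmf
$P$ and every function $G\ge0$,
\begin{equation}\label{eq:gibbs}
\E_P\log G\le\KL{P}{U}+\log\E_U G .
\end{equation}
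Numerical constants have not been optimized.

\section{Review of Quantum-State Channels and Auxiliary-Channel Bounds}
\label{sec:review}

The definitions in this section, except for the last one, are taken
from~\cite{CV}.

\subsection{Quantum-State Channels and Finite-State-Machine Channels}
A CC-QSC with finite alphabets $\mathcal X$ and $\mathcal Y$ and memory
dimension $d$ is a family $\{\cN^{y|x}\}$ of completely positive maps on the
$d\times d$ matrices such that $\sum_y\cN^{y|x}$ preserves the trace for each
$x$. Together with an initial density operator $\rho_0$, it defines the
channel law
\[
W(\vy_1^n|\vx_1^n)\defeq
\tr\bigl(\cN^{y_n|x_n}\circ\cdots\circ\cN^{y_1|x_1}(\rho_0)\bigr).
\]
It is shown in~\cite{CV} that CC-QSCs describe exactly the quantum channels
with memory used with a fixed ensemble and a fixed local measurement. A CC-QSC
is \emph{indecomposable} if, for any two initial density operators, the trace
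distance between the memory states after $n$ uses, averaged over the outputs,
tends to zero uniformly in $\vx_1^n$.

An FSMC with $N$ states is given by an initial pmf $\pi_0$ and a conditional
pmf $\hW(y,s'|x,s)$, where $s,s'\in\{1,\ldots,N\}$. Its channel law is
\[
\hW(\vy_1^n|\vx_1^n)\defeq\sum_{\vs_0^n}\pi_0(s_0)
\prod_{i=1}^n\hW(y_i,s_i|x_i,s_{i-1}).
\]

\subsection{Auxiliary Channels and their Bounds}
Let $\rv X_1^n$ have pmf $Q$, and let $\rv Y_1^n$ be the corresponding output
of $W$. Let $\IR_W^{(n)}$ be their mutual information divided by $n$. The
information rate is $\IR_W\defeq\limsup_n\IR_W^{(n)}$. With
$(Q\hW)(\vy_1^n)\defeq\sum_{\vx_1^n}Q(\vx_1^n)\hW(\vy_1^n|\vx_1^n)$, an
auxiliary channel $\hW$ defines
\[
\IU_W^{(n)}(\hW)\defeq\frac1n\E\log
\frac{W(\rv Y_1^n|\rv X_1^n)}{(Q\hW)(\rv Y_1^n)},\qquad
\IL_W^{(n)}(\hW)\defeq\frac1n\E\log
\frac{\hW(\rv Y_1^n|\rv X_1^n)}{(Q\hW)(\rv Y_1^n)} .
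\]
These satisfy $\IL_W^{(n)}(\hW)\le\IR_W^{(n)}\le\IU_W^{(n)}(\hW)$. The
quantity minimized in~\cite{CV} is the \emph{difference function}
\[
\Delta_W^{(n)}(\hW)\defeq\IU_W^{(n)}(\hW)-\IL_W^{(n)}(\hW)
=\frac1n\E\log\frac{W(\rv Y_1^n|\rv X_1^n)}{\hW(\rv Y_1^n|\rv X_1^n)} .
\]
If $\hW(\rv Y_1^n|\rv X_1^n)=0$ with positive probability, we set the lower
bound to $-\infty$ and the difference function to $+\infty$.

\begin{definition}\label{def:Nstar}
Let $N^*(d,\eps)$ be the least $N$ with the following property. For every
indecomposable CC-QSC with $\mathcal X=\mathcal Y=\{0,1\}$ and memory
dimension at most $d$, and for every initial density operator, there is an
FSMC $\hW$ with at most $N$ states such that
$\limsup_n\Delta_W^{(n)}(\hW)\le\eps$ under uniform i.i.d.\ inputs.
\end{definition}

\section{Classical Auxiliary Channels and their Construction}
\label{sec:upper}

In this section we construct FSMCs that follow the quantum memory exactly for
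$L$ channel uses, and then replace it by a random member of a finite set.

\begin{definition}
A finite set $\cC$ of $d\times d$ density operators is a
\emph{$\kappa$-cover} if, for every density operator $\rho$, there is a pmf
$\pi(\cdot|\rho)$ on $\cC$ with
$\rho\le\kappa\sum_{\sigma\in\cC}\pi(\sigma|\rho)\,\sigma$.
\end{definition}

\begin{proposition}\label{prop:cover}
The set $\{I/d\}$ is a $d$-cover. For $0<\delta\le1/2$, there is a
$(1-\delta)^{-2}$-cover with at most $(3/\delta)^{2d}$ elements.
\end{proposition}

\begin{proof}
The first claim holds because $\rho\le I$. For the second, the usual volume
argument gives a $\delta$-net of the unit sphere of $\mathbb C^d$ consisting
of at most $(3/\delta)^{2d}$ unit vectors. Let $\cC$ consist of the projectors
onto these vectors, and put $\kappa=(1-\delta)^{-2}$.

Let $H$ be a density operator with largest eigenvalue $\lambda$. If $\phi$ is
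a net vector within distance $\delta$ of a corresponding unit eigenvector,
then $|H^{1/2}\phi|\ge(1-\delta)\sqrt\lambda$. Hence
\[
\max_\pi\ \tr\Bigl(H\Bigl(\kappa\sum_\sigma\pi(\sigma)\sigma-\rho\Bigr)\Bigr)
\ge\lambda-\tr(H\rho)\ge0 .
\]
By the minimax theorem, a single $\pi$ makes this trace nonnegative for all
density operators $H$. This is the required operator inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $W$ be a CC-QSC with memory dimension $d$ and $|\mathcal Y|\ge2$, let
$\cC$ be a $\kappa$-cover, and let $L$ be a positive integer. There is an FSMC
$\hW$ with at most $|\cC|\,(|\mathcal X||\mathcal Y|)^L$ states such that
\[
W(\vy_1^n|\vx_1^n)\le\kappa^{\lceil n/L\rceil}\,\hW(\vy_1^n|\vx_1^n)
\qquad\text{for all }n,\ \vx_1^n,\ \vy_1^n .
\]
In particular, $\limsup_n\Delta_W^{(n)}(\hW)\le(\log\kappa)/L$ for every input
process.
\end{theorem}

\begin{proof}
A state $s$ consists of an element $\sigma\in\cC$ and a list of fewer than $L$
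input/output pairs. Let $\rho(s)$ be obtained by applying the corresponding
maps $\cN^{y|x}$ to $\sigma$ and normalizing. (If the trace vanishes, the
state is never reached, and $\rho(s)$ is arbitrary.) The initial state has an
empty list and $\sigma$ drawn from $\pi(\cdot|\rho_0)$.

On input $x$, the FSMC outputs $y$ with probability $\tr\cN^{y|x}(\rho(s))$
and appends $(x,y)$ to the list. When the list reaches length $L$, it is
emptied, and a new $\sigma$ is drawn from $\pi(\cdot|\rho')$, where $\rho'$ is
the normalization of $\cN^{y|x}(\rho(s))$.

Fix the input and output sequences, and put
$\tau_i\defeq\sum_s\hW(\vy_1^i,s_i=s|\vx_1^i)\,\rho(s)$. By construction,
$\rho_0\le\kappa\tau_0$. Moreover, $\cN^{y_i|x_i}(\tau_{i-1})=\tau_i$ if $L$
does not divide $i$, and $\cN^{y_i|x_i}(\tau_{i-1})\le\kappa\tau_i$ if it
does. Since the maps are positive, induction gives
\[
\cN^{y_{n-1}|x_{n-1}}\circ\cdots\circ\cN^{y_1|x_1}(\rho_0)
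\le\kappa^{\lceil n/L\rceil}\tau_{n-1}.
\]
Apply $\cN^{y_n|x_n}$, take the trace, and use
$\hW(\vy_1^n|\vx_1^n)=\tr\cN^{y_n|x_n}(\tau_{n-1})$.
\end{proof}

\section{Quantum-State Sources and their Classical Models}
\label{sec:sources}

From now on the alphabets are binary and the inputs are uniform and i.i.d. In
this section we show that a source which is hard to model yields channels
whose information rates are hard to bound.

\subsection{From Sources to Channels}

\begin{definition}
A \emph{quantum-state source} is a pair $\cM^0,\cM^1$ of completely positive
maps whose sum $\Phi$ preserves the trace. Given $\rho_0$, it emits bits
$\rv Z_1,\rv Z_2,\ldots$ with
$P_n(\vz_1^n)\defeq\tr(\cM^{z_n}\circ\cdots\circ\cM^{z_1}(\rho_0))$. It
defines two CC-QSCs:
\begin{itemize}
\item the additive-noise channel $W_\oplus$, with
  $\cN^{y|x}=\cM^{x\oplus y}$, so that $\rv Y_i=\rv X_i\oplus\rv Z_i$;
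\item the channel $W_0$, with $\cN^{y|x}=\cM^y$, which ignores its input.
\end{itemize}
\end{definition}

\begin{definition}
A pmf $\hP$ on $\{0,1\}^n$ is an \emph{$N$-state pmf} if
\[
\hP(\vz_1^n)=\sum_{\vs_0^n\in\{1,\ldots,N\}^{n+1}}\ \prod_{i=1}^n
f_i(z_i,s_{i-1},s_i)
\]
for some nonnegative functions $f_1,\ldots,f_n$. For a source we put
$\mathrm E_N^{(n)}\defeq\frac1n\inf_{\hP}\KL{P_n}{\hP}$, where the infimum is
over all $N$-state pmfs.
\end{definition}

Every HMM with $N$ states defines $N$-state pmfs. The factors $f_i$ may,
however, depend on $i$, and they need not be normalized individually.

\begin{proposition}\label{prop:reduce}
We have $\IR_{W_\oplus}^{(n)}=1-\ent(\rv Z_1^n)/n$. For every FSMC $\hW$ with
at most $N$ states,
\[
\IR_{W_\oplus}^{(n)}-\IL_{W_\oplus}^{(n)}(\hW)\ge\mathrm E_N^{(n)},\qquad
\IU_{W_0}^{(n)}(\hW)-\IR_{W_0}^{(n)}\ge\mathrm E_N^{(n)} .
\]
\end{proposition}

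\begin{proof}
For $W_\oplus$, the output $\rv Y_1^n$ is uniform and independent of
$\rv Z_1^n$. This gives the formula for $\IR_{W_\oplus}^{(n)}$. We may assume
that the lower bound is finite. For each fixed $\vy$, normalizing the function
$\vz\mapsto\hW(\vy|\vy\oplus\vz)$ then gives an $N$-state pmf $\hP_{\vy}$, and
$\hW(\vy|\vy\oplus\vz)/(Q\hW)(\vy)=2^n\hP_{\vy}(\vz)$. Therefore
\[
n\bigl(\IR_{W_\oplus}^{(n)}-\IL_{W_\oplus}^{(n)}(\hW)\bigr)
=2^{-n}\sum_{\vy}\KL{P_n}{\hP_{\vy}} .
\]
For $W_0$ the mutual information is zero,
$n\IU_{W_0}^{(n)}(\hW)=\KL{P_n}{Q\hW}$, and $Q\hW$ is an $N$-state pmf.
\end{proof}

\subsection{Sources with a Classical Control}
The memory spaces of our sources have the form $\bigoplus_j\mathcal H_j$. We
call $j$ the \emph{control}. Every step starts by measuring $j$. It then acts
on $\mathcal H_j$, emits a bit, and selects the next value of the control with
probabilities that depend only on $j$. Thus the control is a Markov chain. We
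call such a source \emph{resetting} if this chain is irreducible and
aperiodic, and one of its transitions always leaves the memory in the same
state $\omega$.

\begin{proposition}\label{prop:indec}
For a resetting source, both $W_\oplus$ and $W_0$ are indecomposable.
\end{proposition}

\begin{proof}
There are $n_0$ and $\delta>0$ such that, from every value of the control, the
reset occurs at step $n_0$ with probability at least $\delta$. Hence
$\Phi^{n_0}(\rho)\ge\delta\omega$ for every density operator $\rho$. The
difference of two density operators equals $\nu(\rho-\rho')$, where $\nu$ is
their trace distance and $\rho,\rho'$ are density operators. It follows that
$\Phi^{n_0}$ multiplies trace distances by at most $1-\delta$. For both
channels, $\sum_y\cN^{y|x}=\Phi$ for each $x$.
\end{proof}

\section{A Channel whose Information Rate is Hidden\\ from Classical Models}
\label{sec:poly}

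The main result of this section is the following.

\begin{theorem}\label{thm:poly}
For every $\eta\in(0,1)$ there are $c_\eta,\eps_\eta>0$ with the following
property. For all $0<\eps\le\eps_\eta$ and all $d\ge\eps^{-12}$, there is a
resetting source with memory dimension at most $d$ whose additive-noise
channel $W=W_\oplus$ satisfies, for every initial density operator,
\[
2\eps\le\liminf_n\IR_W^{(n)}\le\IR_W\le4320\,\eps .
\]
Moreover,
\[
\log N\le c_\eta\,\frac{\log d}{\eps\log(1/\eps)}
\quad\Longrightarrow\quad
\liminf_n\mathrm E_N^{(n)}\ge(1-\eta)\liminf_n\IR_W^{(n)},
\]
and for such $N$ every FSMC $\hW$ with at most $N$ states satisfies
$\limsup_n\IL_W^{(n)}(\hW)\le\eta\,\IR_W$.
\end{theorem}

Uniform inputs maximize the mutual information of an additive-noise channel,
so $\IR_W$ is the largest information rate of this channel. We first define
the source, then prove an inequality for one of its registers, and finally
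apply this inequality to the whole output sequence.

\subsection{The Polynomial-Phase Source}
Fix an even integer $t\ge4$ and an integer $r\ge1$, and put
\[
k\defeq\lceil6\log t\rceil+2,\qquad D\defeq2^k,\qquad
\ell\defeq2tk,\qquad L\defeq2r\ell .
\]
Let $\F$ be the field with $D$ elements, and let $\Tr:\F\to\F_2$ be its trace.
Fix a basis of $\F$ over $\F_2$. A polynomial $a$ over $\F$ of degree less
than $2t$ is then a string of $\ell$ bits. Define
\begin{equation}\label{eq:p}
\chi_a(u)\defeq(-1)^{\Tr a(u)},\qquad
p(a,b)\defeq\frac1D\Bigl(\sum_{u\in\F}\chi_a(u)\chi_b(u)\Bigr)^2
=1+\frac2D\sum_{\{u,v\}}\chi_a(u)\chi_a(v)\chi_b(u)\chi_b(v),
\end{equation}
where the last sum is over two-element subsets of $\F$. For uniform $a$, any
$2t$ of the signs $\chi_a(u)$ are independent and uniform, by polynomial
interpolation. Hence $p$ is a probability density with respect to $U$.
Furthermore,~\eqref{eq:bonami} holds for polynomials of degree two in these
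signs and for even exponents up to $t$, since those moments involve at most
$2t$ signs at a time.

\begin{definition}\label{def:poly}
The \emph{polynomial-phase source} has a control $j\in\{0,\ldots,L\}$ and $r$
registers, each with orthonormal basis $\{\ket u\}_{u\in\F}$. Put
$\gamma\defeq10^{-4}$.
\begin{itemize}
\item If $j=0$, the source emits a uniform bit and resets each register to
  $D^{-1/2}\sum_u\ket u$. The control stays at $0$ with probability $\gamma$,
  and otherwise moves to $1$.
\item The control then runs through $1,\ldots,L$ and returns to $0$. During
  these steps the source emits a \emph{block}, consisting of polynomials
  $a_1,\ldots,a_r$ (the first half) and $b_1,\ldots,b_r$ (the second half).
\item Every bit of $a_i$, and every bit of $b_i$ outside its linear
  coefficient, is drawn uniformly. If the bit equals $1$ and stands for the
  monomial $\beta u^e$, then register $i$ undergoes
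  $\ket u\mapsto(-1)^{\Tr(\beta u^e)}\ket u$.
\item The $k$ bits of the linear coefficient $\lambda$ of $b_i$ are the last
  bits of $b_i$ to be emitted. They are obtained by measuring register $i$,
  one bit of $\lambda$ at a time, in the orthonormal basis
  $\{D^{-1/2}\sum_u(-1)^{\Tr(\lambda u)}\ket u\}_{\lambda\in\F}$.
\end{itemize}
\end{definition}

This source is resetting. Its memory dimension is
\begin{equation}\label{eq:dim}
(L+1)D^r\le(2\ell+1)^rD^r\le D^{2r},
\end{equation}
where we used $D\ge4t^6\ge2\ell+1$. Given the previous bits, the measurement
of register $i$ has outcome $\lambda$ with probability $p(a_i,b_i)/D$. Thus,
in a block that follows a reset, the pairs $(a_i,b_i)$ are independent, and
each has density $p$.

\subsection{An Inequality for One Register}

\begin{lemma}\label{lem:g}
We have $\E_Up^2\le3$, and $g\defeq\E_U[p\log p]$ satisfies
$1/120\le g\le\log3$.
\end{lemma}

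\begin{proof}
Let $h=p-1$. By~\eqref{eq:p}, $\|h\|_2^2=2(1-1/D)\in[1,2]$. Hence
$\E_Up^2\le3$, and Jensen's inequality gives $g\le\log3$.
By~\eqref{eq:bonami}, applied for each fixed $b$, we have
$\|h\|_4\le3\|h\|_2$. H\"older's inequality now gives
$\|h\|_1\ge\|h\|_2^3/\|h\|_4^2\ge1/9$. By Pinsker's inequality,
$g\ge(\log e)/162\ge1/120$.
\end{proof}

The next lemma says that, after a truncation, $p$ is almost uncorrelated with
product functions. It is stated as a hypercontractive inequality, because such
inequalities extend to products (cf.~\cite{AG}).

\begin{lemma}\label{lem:hyper}
Let $4\le M\le t$, and put $\tilde p\defeq\min\{p,M\}$ and
$\theta\defeq1-(16\log M)/\ell$. Then $1/2\le\theta<1$ and
\begin{equation}\label{eq:trunc}
g-\E_U[p\log\tilde p]\le2/M .
\end{equation}
For all nonnegative functions $\alpha$ and $\beta$ of $r$ polynomials each,
\begin{equation}\label{eq:hyper}
\E_U\Bigl[\alpha(a_1,\ldots,a_r)^\theta\,\beta(b_1,\ldots,b_r)^\theta
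\prod_{i=1}^r\tilde p(a_i,b_i)\Bigr]
\le\Bigl(1+\frac3M\Bigr)^r(\E_U\alpha)^\theta(\E_U\beta)^\theta .
\end{equation}
\end{lemma}

\begin{proof}
We have $\ell\ge12t\log t\ge32\log M$, so $\theta\ge1/2$. Since
$\log x\le2x/3$ for $x>0$, the left-hand side of~\eqref{eq:trunc} is at most
$\frac{2}{3M}\E_Up^2\le2/M$.

\textbf{Proof of~\eqref{eq:hyper} for $r=1$:}
Put $\Lambda=2^{\ell/8}$, so that $\Lambda^{2/t}=\sqrt D$ and
$\Lambda^{\theta-1}=M^{-2}$. Consider first a function $f$ with
$0\le f\le\Lambda$ and $\E_Uf\le1$. Define
\[
\hat f(u,v)=\E_U[f(a)\chi_a(u)\chi_a(v)],\qquad
h(a)=\sum_{\{u,v\}}\hat f(u,v)\chi_a(u)\chi_a(v).
\]
The products $\chi_a(u)\chi_a(v)$ are orthonormal functions of $a$. By
H\"older's inequality and~\eqref{eq:bonami},
\[
\sum_{\{u,v\}}\hat f(u,v)^2=\|h\|_2^2=\E_U[fh]
\le\|f\|_{t/(t-1)}\|h\|_t\le t\Lambda^{1/t}\|h\|_2 .
\]
Hence $\sum\hat f(u,v)^2\le t^2\sqrt D$. If $f'$ is a second such function,
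then~\eqref{eq:p}, the Cauchy--Schwarz inequality, and $D\ge4t^6$ give
\begin{equation}\label{eq:flat}
\E_U[f(a)f'(b)p(a,b)]\le1+\frac{2t^2}{\sqrt D}\le1+\frac1M .
\end{equation}

By homogeneity we may assume that $\E_U\alpha=\E_U\beta=1$, which implies
$\E_U\alpha^\theta\le1$ and $\E_U\beta^\theta\le1$. Write
$\alpha^\theta=f+f_*$, where $f$ is the restriction of $\alpha^\theta$ to the
set $\{\alpha\le\Lambda\}$. Then $\E_Uf_*\le\Lambda^{\theta-1}=M^{-2}$. Write
$\beta^\theta=f'+f'_*$ in the same way. For the product $ff'$ we use
$\tilde p\le p$ and~\eqref{eq:flat}. For the remainder,
$f_*\beta^\theta+ff'_*$, we use $\tilde p\le M$. The total is at most
$1+1/M+2M\cdot M^{-2}=1+3/M$.

\textbf{Proof of~\eqref{eq:hyper} for general $r$:}
Fix the first $r-1$ pairs, and apply the case $r=1$ to $(a_r,b_r)$. This
produces a factor $1+3/M$, and replaces $\alpha$ and $\beta$ by their averages
over the last argument. The claim follows by induction.
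\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
The idea is to expand a classical model over its states at three positions in
each block. Each term factorizes, so Lemma~\ref{lem:hyper} applies to it.
Because of the exponent $\theta$, the number of terms enters only through its
$(1-\theta)$-th power.

\begin{proof}
Let $\rv J$ be the path of the control during the first $n$ steps. Let $T$ be
the number of blocks that follow a reset and are complete by step $n$; we call
these blocks \emph{full}. Note that $T$ is a function of $\rv J$ and that
$T\le n/L$.

Given $\rv J$, the sequence $\rv Z_1^n$ consists of independent pieces. These
are $rT$ pairs with density $p$, uniform bits emitted while the control is
$0$, and at most $2L$ further bits at the two ends. Writing $P_{\rv J}$ for
its conditional pmf, we obtain
\begin{equation}\label{eq:cond}
rTg\le\KL{P_{\rv J}}{U}\le rTg+2L .
\end{equation}

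\textbf{The information rate:}
By Proposition~\ref{prop:reduce}, by~\eqref{eq:cond}, and because
$0\le\ent(\rv Z_1^n)-\ent(\rv Z_1^n|\rv J)\le\ent(\rv J)$,
\[
rg\,\E T-\ent(\rv J)\le n\IR_W^{(n)}\le rg\,\E T+2L .
\]
The mean time between the starts of consecutive blocks is
$\mu=L+1/(1-\gamma)$, which lies in $[2r\ell,3r\ell]$. Hence
$\E T/n\to1/\mu$. With $h_2$ denoting the binary entropy function,
$\ent(\rv J)/n\to h_2(\gamma)/((1-\gamma)\mu)\le1/(240\mu)$.
Lemma~\ref{lem:g} now gives
\begin{equation}\label{eq:rate}
\frac1{720\,\ell}\le\liminf_n\IR_W^{(n)}\le\IR_W\le\frac1\ell .
\end{equation}

\textbf{Classical models:}
Let $4\le M\le t$, let $\hP$ be an $N$-state pmf, and put $F=2^n\hP$, so that
$\E_UF=1$. Fix $\rv J$. Let $w$ be the product of $\tilde p(a,b)$ over the
$rT$ pairs in the full blocks.

Let $\sigma$ specify the hidden states of $\hP$ at the start, the middle, and
the end of every full block. Then $F=\sum_\sigma F_\sigma$, with at most
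$N^{3T}$ terms. Each $F_\sigma$ is a product of nonnegative functions of
disjoint segments of $\vz_1^n$, namely the half-blocks and the stretches
outside the full blocks. Apply~\eqref{eq:hyper} to each full block, and
Jensen's inequality to each other stretch. This gives
\[
\E_U[F_\sigma^\theta\,w]\le(1+3/M)^{rT}(\E_UF_\sigma)^\theta .
\]
We have $F^\theta\le\sum_\sigma F_\sigma^\theta$ and
$\sum_\sigma\E_UF_\sigma=1$. By H\"older's inequality,
\[
\E_U[F^\theta w]\le(1+3/M)^{rT}N^{3T(1-\theta)} .
\]
Now apply~\eqref{eq:gibbs} with $P=P_{\rv J}$ and $G=F^\theta w$.
By~\eqref{eq:trunc}, $\E_{P_{\rv J}}\log w\ge rT(g-2/M)$.
Using~\eqref{eq:cond} and $\log(1+3/M)\le5/M$, we get
\[
\theta\,\E_{P_{\rv J}}\log F\le
T\Bigl(\frac{7r}M+\frac{48\log M\,\log N}{\ell}\Bigr)+2L .
\]
Suppose that
\begin{equation}\label{eq:thr}
\log N\le\frac{r\ell}{48M\log M}.
\end{equation}
Then the expression in parentheses is at most $8r/M$. We use $\theta\ge1/2$
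and $T\le n/(2r\ell)$, and average over $\rv J$. For every $N$-state pmf, this
yields
\begin{equation}\label{eq:gain}
\frac1n\E\log\bigl(2^n\hP(\rv Z_1^n)\bigr)\le\frac8{M\ell}+\frac{4L}n .
\end{equation}
The left-hand side equals $\IR_W^{(n)}-\frac1n\KL{P_n}{\hP}$. Hence
$\mathrm E_N^{(n)}\ge\IR_W^{(n)}-8/(M\ell)-4L/n$. By
Proposition~\ref{prop:reduce}, the right-hand side of~\eqref{eq:gain} also
bounds $\IL_W^{(n)}(\hW)$ for every FSMC with at most $N$ states.

\textbf{Choice of the parameters:}
Take $M=\lceil5760/\eta\rceil$. By~\eqref{eq:rate},
$8/(M\ell)\le\eta\liminf_n\IR_W^{(n)}$, as required.

Let $t$ be the largest even integer for which $\ell\le1/(1440\eps)$. If
$\eps_\eta$ is small enough, then $t\ge M$. Replacing $t$ by $t+2$ multiplies
$\ell$ by at most $3$, so $\ell\ge1/(4320\eps)$. Thus~\eqref{eq:rate} gives
the stated bounds on the information rate.

We have $k\le6\log(2t)\le6\log(1/\eps)$. Since $d\ge\eps^{-12}$, the integer
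$r=\lfloor(\log d)/(2k)\rfloor$ is positive, and therefore
$r\ge(\log d)/(24\log(1/\eps))$. By~\eqref{eq:dim}, the memory dimension is at
most $d$. Finally, the right-hand side of~\eqref{eq:thr} is at least
$c_\eta(\log d)/(\eps\log(1/\eps))$, where $c_\eta$ depends only on $M$.
\end{proof}

\section{A Channel whose Classical Models\\ Need Exponentially Many States}
\label{sec:rot}

The source of Section~\ref{sec:poly} has a memory dimension that is a large
power of its block length. To reach the accuracy $\eps=1/d$, we use a source
with a single register and without a block counter.

\begin{theorem}\label{thm:rot}
There are absolute constants $c_1>0$ and $D_0$ with the following property.
For every power of four $D\ge D_0$, there is a resetting source with memory
dimension less than $4D$ such that, for every initial density operator,
\[
\log N\le c_1D\quad\Longrightarrow\quad
\liminf_n\mathrm E_N^{(n)}\ge c_1/D .
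\]
\end{theorem}

\subsection{The Rotating-Register Source}

\begin{definition}\label{def:rot}
Let $D=2^k$, where $k\ge2$ is even. The \emph{rotating-register source} has a
register with basis $\{\ket u\}_{u=0}^{D-1}$, which we also view as $k$
qubits. Its control takes the following values.
\begin{itemize}
\item \emph{Flag.} With probability $1-1/D$, the source emits $0$ and moves to
  \emph{data}. With probability $1/D$, it emits $1$, applies the Hadamard gate
  to all $k$ qubits, and starts the readout.
\item \emph{Data.} The source emits a uniform bit $z$ and multiplies the basis
  vector $\ket0$ by $(-1)^z$. It then applies the shift
  $\ket u\mapsto\ket{u+1\bmod D}$ and returns to \emph{flag}.
\item \emph{Readout with $i$ qubits left}, for $i=k,\ldots,1$. The source
  measures one qubit in the standard basis, emits the outcome, and discards
  that qubit. After the last qubit, it resets the register to
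  $D^{-1/2}\sum_u\ket u$ and returns to \emph{flag}.
\end{itemize}
\end{definition}

The memory dimension is $2D+\sum_{i=1}^k2^i<4D$. The control has cycles of the
coprime lengths $2$ and $k+1$, so the source is resetting. During $D$
consecutive data steps, every coordinate of the register passes position $0$
exactly once and returns to its place. These steps therefore multiply the
coordinates by independent uniform signs.

\subsection{Mixtures of Product Distributions}
On pairs of sign vectors $a,b\in\{\pm1\}^D$, consider the pmf
\begin{equation}\label{eq:PD}
P^\star(a,b)\defeq4^{-D}\,\ip ab^2/D .
\end{equation}
Both of its marginals are uniform.

\begin{lemma}\label{lem:gap}
There are $\delta>0$ and $D_0$ such that, for all $D\ge D_0$, the pmf
$P^\star$ has total variation distance at least $\delta$ from every mixture of
at most $2^{\delta D}$ pmfs of the form $\alpha(a)\beta(b)$.
\end{lemma}

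As in~\cite{CR}, the point of the proof is that a small amount of side
information can shift the inner product, but cannot remove its fluctuations.
We show this with the coupling method of Marton~\cite{Marton}.

\begin{proof}
Suppose that the lemma is false. Along some sequence $D\to\infty$, there are
then random variables $(\rv S,\rv A,\rv B)$ with the following properties. The
variable $\rv S$ takes $2^{o(D)}$ values, $\rv A$ and $\rv B$ are independent
given $\rv S$, and the law of $(\rv A,\rv B)$ is within total variation
distance $o(1)$ of $P^\star$. By the continuity of entropy,
\[
\ent(\rv A|\rv S)=D-o(D),\qquad\ent(\rv B|\rv S)=D-o(D).
\]

\textbf{The large eigenvalues on the side of $\rv B$:}
Let $\Gamma_s=\E[\rv B\rv B^{\mathsf T}|\rv S=s]$. Let $w_1,\ldots,w_{j_s}$,
which depend on $s$, be orthonormal eigenvectors of $\Gamma_s$ for its
eigenvalues greater than $3$. Let $\Pi_s$ be the projector onto their span,
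and put $m_s=\tr(\Pi_s\Gamma_s)$. Then $m_s\ge3j_s$.

Let $\rv V$ be a standard Gaussian vector. Since $\cosh x\le e^{x^2/2}$, we
have, for uniform $b$,
\[
\E_Ue^{|\Pi_sb|^2/4}=\E\,\E_Ue^{\ip{\Pi_s\rv V}{b}/\sqrt2}
\le\E\,e^{|\Pi_s\rv V|^2/4}=2^{j_s/2}.
\]
Hence~\eqref{eq:gibbs} gives
\[
\frac{\log e}4\,m_s\le D-\ent(\rv B|\rv S=s)+\frac{m_s}6 .
\]
Since $(\log e)/4>1/6$, we conclude that $\E m_{\rv S}=o(D)$ and
$\E j_{\rv S}=o(D)$.

\textbf{Revealing these directions of $\rv A$:}
Define $\rv R\in\mathbb Z^D$ as follows. For $i\le j_{\rv S}$, let $\rv R_i$
be an integer nearest to $\ip{\rv A}{w_i}$, and let the other entries be zero.
Then $|\rv R_i|\le2|\ip{\rv A}{w_i}|$ for $i\le j_{\rv S}$, so
\[
\E\sum_i|\rv R_i|\le2\,\E\sqrt{j_{\rv S}D}=o(D).
\]
For $0<\nu<1$, compare the law of $\rv R$ with the pmf on $\mathbb Z^D$
proportional to $\prod_i\nu^{|x_i|}$. This gives
\[
\ent(\rv R)\le\log(1/\nu)\,\E\sum_i|\rv R_i|+D\log\frac{1+\nu}{1-\nu}.
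\]
As $\nu$ is arbitrary, $\ent(\rv R)=o(D)$. Put $\rv S'=(\rv S,\rv R)$. Then
$\ent(\rv A|\rv S')=D-o(D)$. Because $\rv R$ is a function of
$(\rv S,\rv A)$, the vectors $\rv A$ and $\rv B$ are still independent given
$\rv S'$, and the conditional second-moment matrix of $\rv B$ is still
$\Gamma_{\rv S}$.

\textbf{Coupling with uniform signs:}
For $u=1,\ldots,D$ in turn, use fresh randomness to couple $\rv A_u$, given
$(\rv S',\rv A_1^{u-1})$, maximally with a uniform sign $\rv A'_u$. Given
$\rv S'$, the vector $\rv A'$ is uniform, and $(\rv A,\rv A')$ is independent
of $\rv B$. By Pinsker's inequality and concavity,
\[
\E|\rv A-\rv A'|^2\le4\sum_{u=1}^D
\sqrt{1-\ent(\rv A_u|\rv S',\rv A_1^{u-1})}
\le4\sqrt{D\bigl(D-\ent(\rv A|\rv S')\bigr)}=o(D).
\]
Let $\tilde{\rv A}=\sum_{i\le j_{\rv S}}\rv R_iw_i$, which is a function of
$\rv S'$. We decompose
\[
\rv A-\rv A'-\tilde{\rv A}=(\Pi_{\rv S}\rv A-\tilde{\rv A})
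-\Pi_{\rv S}\rv A'+(I-\Pi_{\rv S})(\rv A-\rv A').
\]
Each of the three vectors $v$ on the right is a function of
$(\rv S',\rv A,\rv A')$, so
$\E\ip v{\rv B}^2=\E[v^{\mathsf T}\Gamma_{\rv S}v]$. For the three vectors,
this quantity is at most $\E m_{\rv S}/4$, $\E m_{\rv S}$, and
$3\,\E|\rv A-\rv A'|^2$, respectively. Each of these is $o(D)$. Therefore
\[
\frac{\ip{\rv A}{\rv B}}{\sqrt D}=\frac{\ip{\rv A'}{\rv B}}{\sqrt D}
+\frac{\ip{\tilde{\rv A}}{\rv B}}{\sqrt D}+\rv E,
\qquad\text{where }\E\,\rv E^2=o(1).
\]

\textbf{A test function:}
Given $(\rv S',\rv B)$, the second term on the right is a constant, and the
first is a normalized sum of $D$ independent uniform signs. The characteristic
function of such a sum is $\varphi_D(x)=\cos(x/\sqrt D)^D$. It follows that
\[
\E\cos\bigl(2\ip{\rv A}{\rv B}/\sqrt D\bigr)
\ge-|\varphi_D(2)|-2\,\E|\rv E|=-e^{-2}-o(1).
\]
Under $P^\star$, however, the same bounded function has expectation
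$-\varphi_D''(2)$, which tends to $-3e^{-2}$. This contradicts the assumption
that the total variation distance is $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rot}}

\begin{proof}
Take $\delta$ and $D_0\ge4$ from Lemma~\ref{lem:gap}, and let $\hP$ be an
$N$-state pmf with $\log N\le\delta D$. We may assume that
$\KL{P_n}{\hP}<\infty$.

Let $\tau$ be the step at which the first reset occurs. It has an
exponentially decaying tail, so $\ent(\tau)<\infty$. Writing $P_\tau$ for the
pmf of $\rv Z_1^n$ given $\tau$, we have
\begin{equation}\label{eq:genie}
\KL{P_n}{\hP}\ge\E\,\KL{P_\tau}{\hP}-\ent(\tau).
\end{equation}
Fix $\tau$, and divide the bits after step $\tau$ into frames of length $8D$.
By the chain rule, $\KL{P_\tau}{\hP}$ is at least the sum, over the complete
frames, of the expected divergence between the two conditional pmfs of the
frame given the past. The past determines the control at the start of a frame.
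If the control is \emph{flag}, the past also determines the state of the
register, which has the form $D^{-1/2}\sum_u\sigma_u\ket u$ with signs
$\sigma_u$.

\textbf{One frame:}
Fix a past for which the control is \emph{flag}. Split the frame into a first
part of $2D$ bits and a second part of $6D$ bits. Summing over the hidden
state of $\hP$ between the two parts shows that the conditional pmf of the
frame under $\hP$ is a mixture of at most $N$ product pmfs.

Call the frame \emph{good} if its first flag equal to $1$ is the $j$-th flag,
where $2D<j\le3D$. The subsequent readout then ends within the frame. Since
$1/4\le(1-1/D)^D\le1/e$, the true probability of a good frame is
\[
(1-1/D)^{2D}\bigl(1-(1-1/D)^D\bigr)\ge1/32 .
\]
Being good is the conjunction of a condition on the first part and a condition
on the second part. Conditioning on it therefore preserves mixtures of $N$
product pmfs.

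In a good frame, the first $D$ data bits turn the signs $\sigma$ into a
uniform sign vector $a$, which is a function of the first part. The next $D$
data bits multiply the register by an independent uniform sign vector $b^0$.
The remaining $j-1-2D$ data bits apply a signed cyclic shift. The rows of the
Hadamard transform have entries $\pm D^{-1/2}$. Consequently, the readout
yields $\lambda\in\{0,1\}^k$ with probability $\ip ab^2/D^2$. Here $b$ is the
entrywise product of $b^0$ with a sign vector that depends only on $j$, on the
remaining data bits, and on $\lambda$. In particular, $b$ is a function of the
second part.

For fixed $j$, remaining data bits, and $\lambda$, the map $b^0\mapsto b$ is a
bijection. Summing over the $D$ values of $\lambda$ shows that, given a good
frame, $(a,b)$ has the pmf $P^\star$ of~\eqref{eq:PD}. Under $\hP$, given a
good frame, the law of $(a,b)$ is a mixture of at most $N$ product pmfs. By
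the chain rule, the data processing inequality, Lemma~\ref{lem:gap}, and
Pinsker's inequality, the divergence for this frame is at least
$\frac1{32}\cdot2\delta^2$.

\textbf{Summing over the frames:}
The mean return time of the control to \emph{flag} is $2+(k-1)/D<3$. Since the
control is aperiodic, all but a bounded number of frames start at \emph{flag}
with probability at least $1/3$. This number does not depend on $\hP$, $n$, or
$\tau$. Using~\eqref{eq:genie} and $\E\tau<\infty$, we obtain
\[
\liminf_n\mathrm E_N^{(n)}\ge\frac1{8D}\cdot\frac13\cdot\frac{\delta^2}{16}.
\]
The theorem follows with $c_1=\min\{\delta,\delta^2/384\}$.
\end{proof}

\section{The Trade-Off between Quantum and Classical Memory}
\label{sec:tradeoff}

We now combine the results of the preceding sections.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\eps_0,d_0>0$ such that, for all $d\ge d_0$
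and all $0<\eps\le\eps_0$,
\[
c\cdot\min\Bigl\{\frac{\log d}{\eps\log(1/\eps)},\ d\Bigr\}
\le\log N^*(d,\eps)\le
C\cdot\min\Bigl\{\frac{\log d}{\eps},\
d\log\Bigl(2+\frac1{\eps d}\Bigr)\Bigr\}.
\]
The same bounds hold if $\Delta_W^{(n)}$ in Definition~\ref{def:Nstar} is
replaced by $\IR_W^{(n)}-\IL_W^{(n)}$ or by $\IU_W^{(n)}-\IR_W^{(n)}$. They
also hold for the worst-case number of states that an HMM needs in order to
approximate a binary quantum-state source, with memory dimension at most $d$,
within KL divergence rate $\eps$.
\end{theorem}

\begin{proof}
\textbf{Upper bound:}
We may assume that the memory dimension equals $d$, as the bound is increasing
in $d$. We apply Theorem~\ref{thm:upper} to the two covers of
Proposition~\ref{prop:cover}. The cover $\{I/d\}$, with
$L=\lceil(\log d)/\eps\rceil$, gives $\log N\le2\lceil(\log d)/\eps\rceil$.

For the second cover, take $\delta=\min\{1/2,\eps d/4\}$ and $L=d$. Then
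$\log\kappa\le4\delta\le\eps L$, and
\[
\log N\le2d\log(6/\delta)\le12\,d\log\bigl(2+1/(\eps d)\bigr).
\]
Both one-sided gaps are at most $\Delta_W^{(n)}$. For sources, apply
Theorem~\ref{thm:upper} with $|\mathcal X|=1$.

\textbf{Lower bound:}
By Propositions~\ref{prop:reduce} and~\ref{prop:indec}, all versions follow
once we find a resetting source of dimension at most $d$ with
$\liminf_n\mathrm E_N^{(n)}>\eps$ for every $N$ up to the claimed bound.

If $d\ge\eps^{-12}$, we use Theorem~\ref{thm:poly} with $\eta=1/4$. It gives
$\liminf_n\mathrm E_N^{(n)}\ge3\eps/2$ whenever
$\log N\le c_{1/4}(\log d)/(\eps\log(1/\eps))$.

If $d<\eps^{-12}$, let $D$ be the largest power of four not exceeding
$\min\{d/4,\,c_1/(2\eps)\}$. For suitable $d_0$ and $\eps_0$ we have
$D\ge D_0$. Theorem~\ref{thm:rot} gives $\liminf_n\mathrm E_N^{(n)}\ge2\eps$
whenever $\log N\le c_1D$. Here $D=\Omega(\min\{d,1/\eps\})$. This suffices,
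because $(\log d)/(\eps\log(1/\eps))<12/\eps$ in the present case.
\end{proof}

If the true channel is itself an FSMC with $d$ states, then $d$ states suffice
at every accuracy. The dependence on $\eps$ in Theorem~\ref{thm:main} is
therefore due to the quantum nature of the memory.

\begin{example}[Fixed accuracy]
For fixed $\eps\le\eps_0$ and all sufficiently large $d$,
\[
d^{\,c/(\eps\log(1/\eps))}\le N^*(d,\eps)\le4\,d^{\,2/\eps}.
\]
Thus polynomially many classical states suffice at each accuracy, but the
degree of the polynomial must grow almost like $1/\eps$. In particular, no
fixed power of $d$ works for all $\eps$.
\end{example}

\begin{example}[Inverse-polynomial accuracy]
Let $\eps=d^{-a}$ for a fixed $a\in(0,1]$, and let $d$ be sufficiently large.
Then
\[
c\,d^{\,a}\le\log N^*(d,\eps)\le C\,d^{\,a}\log d,
\]
and for $a=1$ we have $\log N^*(d,1/d)=\Theta(d)$. In this regime, a classical
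trellis needs a number of states that is doubly exponential in the number of
memory qubits. By contrast, the true channel is a quantum-state auxiliary
channel with $\Delta_W^{(n)}=0$. Its sum-product recursion~\cite{CV} takes
$O(d^4)$ arithmetic operations per channel use.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a factor $O(\log(1/\eps))$, how many bits of state a
classical auxiliary channel needs in the worst case to bound the information
rate of a binary quantum-state channel to within $\eps$, for large memory
dimension and small $\eps$. At $\eps=1/d$ the answer is $\Theta(d)$. We have
also constructed additive-noise channels for which classical auxiliary
channels below an explicit size threshold certify almost none of the
information rate. Thus the quantum-state auxiliary channels of~\cite{CV} can
be exponentially more economical than classical ones.

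Two questions remain open. The first is whether the factor $\log(1/\eps)$
belongs in the answer. In our construction it arises because a register of
$\Theta(\log(1/\eps))$ qubits yields only a constant amount of information per
block. The second is whether a similar converse holds for the generalized
mutual information, in which $\hW$ is replaced by $\hW^s$ and the exponent
$s>0$ is optimized. For a unifilar FSMC with a fixed initial state, $\hW^s$ is
again a product of nonnegative factors along a single state path,
so~\eqref{eq:gain} covers every $s$. For general FSMCs, we have treated only
$s=1$.

\end{document}
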